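\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}_\diamond}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sS}{\mathsf S}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\TO}{\overline{\mathsf{TO}}}
\newcommand{\bD}{\mathbf D}
\newcommand{\br}[1]{[\![#1]\!]}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Weak Local Relaxation Makes Many-Body\\ Thermal Operations Approximately Markovian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Already for one qubit, the Markovian thermal operations form a proper subset of all thermal operations. We show that this distinction is unstable in large systems. Let $N$ identical finite-level sites relax independently, for a fixed but arbitrarily short time, under a thermal semigroup of full Kraus rank. Then \emph{every} thermal operation on these sites, however correlated, is time-dependent Markovian up to an error $CN^{-\alpha}$ in diamond norm once it is preceded and followed by this relaxation. No ancilla is added, and $C,\alpha>0$ depend only on the relaxation. The generators lie in the Lie wedge of the thermal operations; they are non-local and need not obey detailed balance. The analogous result holds for enhanced thermal operations, for Gibbs-preserving maps, and for all quantum maps. Without relaxation it fails at every positive temperature.

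We then turn to bilinear control. Full unitary control and a single switchable, non-unital dissipator of the above kind, acting on one site, generate \emph{every} $N$-site quantum map in the same approximate sense. Both results rest on the fact that weak relaxation conceals the complete reset of a suitably encoded subsystem.
\end{abstract}

\section{Introduction}

Quantum control theory usually describes a heat bath by a \textsc{gksl} master equation. The resource theory of thermodynamics describes it by thermal operations, which allow the bath an arbitrary memory. Vom Ende, Malvetti, Dirr, and Schulte-Herbr\"uggen \cite{EMDS} compared the two within the Lie-semigroup framework of \cite{DHKS}. They defined the Markovian thermal operations $\mathsf{MTO}$ as the largest Lie semigroup inside the closed set $\TO$ of thermal operations. For a qubit they found that $\mathsf{MTO}$ exhausts $\TO$ as the temperature tends to zero. They asked what happens beyond qubits, and which quantum \emph{maps} can be generated by combining thermal resources with unitary control.

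At positive temperature, the known results suggest that memory is indispensable:
\begin{itemize}
\item[(1)] Some quantum maps do not arise from any time-dependent master equation \cite{WC}, so a single snapshot of an evolution can certify memory, cf.~\cite{WECC}. Markovian thermal processes obey strictly stronger constraints than thermomajorisation \cite{LK}.
\item[(2)] Alternating unitaries with a non-Markovian thermal operation, the $\beta$-swap \cite{LAP}, cools a qubit to its ground state. With Markovian thermal operations, a hot qubit cannot be cooled below the bath temperature \cite{ALP}.
\end{itemize}
The known remedies enlarge the system, use non-thermal resources, or concern states instead of maps. Thermal ancillas recover non-Markovian transitions between diagonal states \cite{COK,SN}, and coherence can replace memory for certain such transitions \cite{KL}. Individual state trajectories often admit a Markovian explanation \cite{CGJ}. A switchable bath at zero temperature gives approximate controllability on states \cite{BWS}, and measurement with feedback gives all quantum maps \cite{LV}.

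Here we keep the temperature fixed, add no ancilla, and approximate the entire map in diamond norm. Instead we let the number $N$ of sites grow. Let $D_t=e^{tL}$ be a thermal semigroup of full Kraus rank on one site. Our main result is that, for every $t>0$,
\[
\sup_{\Psi\in\TO}\ \dist\big(D_t^{\otimes N}\,\Psi\,D_t^{\otimes N},\ \mathsf{MTO}\big)\le CN^{-\alpha},
\]
where both sets refer to the $N$ sites. This is not because the relaxation obliterates $\Psi$. For instance, $\Psi$ may act only on a further system that suffers no noise at all. Rather, the relaxation hides a small subsystem, which a memoryless evolution can borrow as a memory.

\bigskip
\noindent\textbf{Structure and Main Results.}
Sec.~\ref{sec:setting} fixes the semigroups and our assumption on the relaxation.

Sec.~\ref{sec:hidden} constructs the hidden subsystem (Thm.~\ref{thm:hidden}) and runs it as a clock in thermal equilibrium. This gives the estimate above, together with its analogues for three larger semigroups (Thm.~\ref{thm:main}). Conversely, noiseless sites never make an invertible non-Markovian map approximately Markovian (Thm.~\ref{thm:converse}), so the relaxation cannot be omitted.

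Sec.~\ref{sec:control} treats full unitary control with one switchable dissipator $L$ on a single site. Up to the same relaxation and a vanishing error, this system generates all quantum maps if and only if $L$ is non-unital (Thm.~\ref{thm:control}). A worked example discusses $\beta$-swaps. Two longer proofs are given in the appendices.

\section{Markovian Quantum Maps and Local Relaxation}\label{sec:setting}

All systems are finite-dimensional, and a temperature $T\in(0,\infty]$ is fixed. The Hamiltonian of a composite system is the sum of those of its parts. We write $\|\cdot\|_\diamond$ for the diamond norm and $\dist$ for the induced distance. For its standard properties, and for Uhlmann's theorem, see \cite{Wat}.

\paragraph*{Semigroups and Their Markovian Counterparts.}
A thermal operation for a Hamiltonian $H$ is a map $\tr_B(U(\,\cdot\otimes\tau_B)U^\dagger)$. Here $\tau_B$ is the Gibbs state of a bath with Hamiltonian $H_B$, and the unitary $U$ commutes with $H+H_B$. Throughout, $\sS=\sS(H,T)$ denotes one of the compact convex semigroups \cite[Sec.~3.1]{EMDS}
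\[
\TO\subseteq\mathsf{EnTO}\subseteq\mathsf{Gibbs}\subseteq\mathsf{CPTP}.
\]
These are, in order, the closure of the thermal operations, the Gibbs-preserving quantum maps that commute with $\operatorname{ad}_H$, all Gibbs-preserving quantum maps, and all quantum maps. As in \cite{EMDS}, the Lie wedge and the Markovian counterpart of $\sS$ are
\begin{equation}\label{eq:MS}
\mathsf L(\sS):=\{L: e^{sL}\in\sS\text{ for all }s\ge0\},\qquad
\MS:=\overline{\langle\exp\mathsf L(\sS)\rangle}_{\rm SG},
\end{equation}
where $\langle\cdot\rangle_{\rm SG}$ is the generated semigroup. Thus ``Markovian'' always means time-dependent Markovian.

\begin{lemma}\label{lem:basic}
For each of the four semigroups the following hold.
\begin{itemize}
\item[(i)] Both $\sS$ and $\MS$ are stable under $\Phi\mapsto\Phi\otimes\id$.
\item[(ii)] If $\Phi\in\sS(H+H',T)$ and $\tau'$ is the Gibbs state of $H'$, then the reduced map $\tr_2\Phi(\,\cdot\otimes\tau')$ lies in $\sS(H,T)$.
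\item[(iii)] If $\Phi\in\sS$, then $\Phi-\id\in\mathsf L(\sS)$.
\item[(iv)] $\MS$ contains all energy-conserving unitary maps, as well as the reset map which replaces every state by the Gibbs state.
\end{itemize}
\end{lemma}
\begin{proof}
For thermal operations, (i) follows by extending $U$ trivially, and (ii) by counting the second system as part of the bath. For the other semigroups both are immediate. Statement (iii), noted in \cite{WC,EMDS}, holds because $e^{s(\Phi-\id)}=e^{-s}\sum_j s^j\Phi^j/j!$ is a limit of convex combinations of powers of $\Phi$. For (iv), an energy-conserving unitary is the exponential of an energy-conserving Hamiltonian. The reset $R$ is the thermal operation given by a swap with a copy of the system, and $R=\lim_{s\to\infty}e^{s(R-\id)}$.
\end{proof}

\paragraph*{Local Relaxation.}
A \emph{site} is a system $\C^n$, $n\ge2$, with diagonal Hamiltonian $H_0$, Gibbs state $\tau$, and reset $R=\tau\tr(\cdot)$. The Hamiltonian of $N$ sites is $H_N$. We consider \textsc{gksl}-generators $L$ on one site which satisfy
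\begin{center}
\textbf{Assumption R}: $L(\tau)=0$, and $D_t:=e^{tL}$ has Kraus rank $n^2$ for all $t>0$.
\end{center}
The rank condition holds whenever the Lindblad operators $V_k$ generate $\C^{n\times n}$ as an algebra. Indeed, the Dyson series writes $D_t$ as an integral of Kraus terms $e^{(t-t_j)M}V_{k_j}\cdots V_{k_1}e^{t_1M}$ with a fixed matrix $M$. By continuity their span contains $e^{tM}$ times every word in the $V_k$.

Examples are $R-\id$, the ladder generators of \cite[Sec.~4]{EMDS} for equidistant levels, and every thermal qubit generator with non-zero energy relaxation. We abbreviate $\bD_t:=D_t^{\otimes N}$ and extend it by the identity to any further system.

Under Assumption \textbf R, for each $t>0$ there is a $q\in(0,1)$ with
\begin{equation}\label{eq:doeblin}
D_t=qR+(1-q)D',
\end{equation}
where $D'$ is a quantum map fixing $\tau$. In particular $D_{jt}\to R$ as $j\to\infty$.

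\section{Hidden Memory and Markovian Quantum Dynamics}\label{sec:hidden}

Resetting one site at a random position is hard to detect, because by \eqref{eq:doeblin} the relaxation resets about $qN$ sites anyway. To \emph{use} that site, however, a memoryless evolution has to read its position from the system itself. So we first need an observable whose value is random and whose measurement leaves almost no trace, for every input state.

\paragraph*{A Bit That Can Be Read Unnoticed.}
Given a quantum map $D$ on one site and diagonal operators $f,g$ on $N$ sites, define
\[
\br{f,g}(\rho):=D^{\otimes N}\big(f\,D^{\otimes N}(\rho)\,g^\dagger\big).
\]

\begin{proposition}\label{prop:bit}
Let $D$ have Kraus rank $n^2$. There is a $c>0$ with the following property. For every $\delta\in(0,\frac12]$ there are an $N\le\delta^{-c}$ and a diagonal operator $F$ on $N$ sites, with diagonal entries $\pm1$, such that
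\[
\|\br{F,\one}\|_\diamond=\|\br{\one,F}\|_\diamond\le\delta
\qquad\text{and}\qquad
\|\br{F,F}-\br{\one,\one}\|_\diamond\le\delta .
\]
\end{proposition}
\noindent The proof is given in App.~A. One takes the parities of short blocks of sites and forms their Hadamard transform $(\theta_j)_j$. Then $F$ is essentially the sign of $\sum_j\cos\theta_j$.

\paragraph*{A Subsystem That Can Be Reset Unnoticed.}
Let $R_K:=R^{\otimes K}\otimes\id$ be the reset of the first $K$ sites.

\begin{thm}\label{thm:hidden}
Invoke Assumption \textbf R and let $t>0$. There is a $c>0$ such that for all $K\ge1$, $\varepsilon\in(0,\frac12]$, and $N\ge(K/\varepsilon)^c$ one can find a permutation matrix $W=W^\dagger$ with $[W,H_N]=0$ and
\[
\big\|\bD_{t/2}\,\Ad_W\,R_K\,\Ad_W\,\bD_{t/2}-\bD_t\big\|_\diamond\le\varepsilon .
\]
\end{thm}
\begin{proof}
It suffices to treat $K=1$ with a number of sites polynomial in $1/\varepsilon$. The general case follows by taking $K$ disjoint groups of sites, each with accuracy $\varepsilon/K$, and letting $W$ act trivially on any sites left over.

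Take $G=2^g$ ``data'' sites, labelled by $a\in\{\pm\}^g$. In addition take $g$ registers as in Prop.~\ref{prop:bit}, with $D=D_{t/2}$. On one register, the projections $\Pi_\pm=(\one\pm F)/2$ satisfy
\[
\|\br{\Pi_\pm,\Pi_\pm}-\tfrac12\br{\one,\one}\|_\diamond\le\delta,\qquad
\|\br{\Pi_\pm,\Pi_\mp}\|_\diamond\le\delta .
\]
All these maps have norm at most one. Hence for $\Pi_a:=\bigotimes_i\Pi_{a_i}$ the map $\br{\Pi_a,\Pi_{a'}}$ is within $g\delta$ of $G^{-1}\br{\one,\one}$ if $a=a'$, and within $g\delta$ of zero otherwise.

Let $S_a$ swap the first data site with data site $a$, and set $W:=\sum_a\Pi_a\otimes S_a$. This is an energy-conserving permutation matrix with $W^2=\one$. If $R_1$ resets the first data site, then
\[
\bD_{t/2}\Ad_WR_1\Ad_W\bD_{t/2}=\sum_{a,a'}\br{\Pi_a,\Pi_{a'}}\otimes\Theta_{aa'},
\]
where $\Theta_{aa'}(\sigma)=D^{\otimes G}\big(S_aR_1(S_aD^{\otimes G}(\sigma)S_{a'})S_{a'}\big)$ has norm at most one. Up to an error $G^2g\delta$, this sum equals $\br{\one,\one}\otimes G^{-1}\sum_a\Theta_{aa}$. Here $\br{\one,\one}$ is $D_t$ on every register site, while $\Theta_{aa}$ is $R$ on data site $a$ and $D_t$ on the other data sites.

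By \eqref{eq:doeblin}, both $G^{-1}\sum_a\Theta_{aa}$ and $D_t^{\otimes G}$ apply $R$ on a random set $A$ of data sites and $D'$ elsewhere. For the latter map, $|A|$ is binomial with mean $qG$. The ratio of the two probabilities of a set $A$ is $|A|/(qG)$. Therefore
\[
\Big\|G^{-1}\sum_a\Theta_{aa}-D_t^{\otimes G}\Big\|_\diamond\le\E\Big|\frac{|A|}{qG}-1\Big|\le(qG)^{-1/2}.
\]
Finally choose $G$ as the least power of two above $4/(q\varepsilon^2)$, and $\delta=\varepsilon/(2gG^2)$.
\end{proof}

Disguising an intervention as noise is the idea behind quantum steganography \cite{SB}, and the last estimate is a classical form of the convex-split lemma \cite{ADJ}. There the random position comes from a key or an external register. Prop.~\ref{prop:bit} removes the need for either.

\paragraph*{A Clock in Thermal Equilibrium.}
The generator $\Psi-\id$ applies $\Psi$ a random number of times. A clock can make this number equal to one. Dissipative timers \cite{KWE} rely on a prepared initial state, whereas ours has to remain in its Gibbs state. The estimate below is of the same type as Chernoff's $\sqrt n$-lemma \cite{Che}, and its rate matches the one found for diagonal states in \cite{COK}.

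\begin{lemma}\label{lem:clock}
Let $K$ be prime. For every Hamiltonian $H$ and every $\Psi\in\sS(H,T)$,
\[
\dist\big(\Psi\otimes R^{\otimes K},\ \MS(H+H_K,T)\big)\le 2K^{-1/2}+2\|\tau\|^{K-1}.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the cyclic shift of strings $x\in\{1,\dots,n\}^K$. As $K$ is prime, every non-constant string has an orbit of length $K$. Mark one string in each such orbit. Put $\Psi_x=\Psi$ for marked $x$ and $\Psi_x=\id$ otherwise, and define
\[
\mathcal J(\rho):=\sum_x\Psi_x\big(\langle x|\rho|x\rangle\big)\otimes|\pi x\rangle\langle\pi x| .
\]
We claim $\mathcal J\in\sS$. For the three larger semigroups this is immediate, since $\pi$ conserves energy. If $\Psi$ is a thermal operation with unitary $U$, apply $U$ controlled on $x$ being marked. Then dephase $x$, which is a mixture of diagonal unitary maps, and finally shift. Each step lies in $\TO$, and the case $\Psi\in\TO$ follows by continuity.

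By Lem.~\ref{lem:basic}, $\Lambda:=(\id\otimes R^{\otimes K})\,e^{K(\mathcal J-\id)}\,(\id\otimes R^{\otimes K})$ lies in $\MS$. It equals $\E[\Psi^\nu]\otimes R^{\otimes K}$, where $\nu$ counts the marked strings among $x,\pi x,\dots,\pi^{j-1}x$. Here $x$ is Gibbs distributed and $j$ is an independent Poisson variable of mean $K$.

The string $x$ is constant with probability at most $\|\tau\|^{K-1}$. Otherwise it is uniform on its orbit, so given $j$ we have $\nu\ne1$ with probability at most $|j-K|/K$. Since $\E|j-K|\le\sqrt K$, the claim follows.
\end{proof}

\subsection{Application to Thermal Operations}

We can now prove the main result. It allows for a further system $X$, possibly trivial, on which no relaxation acts.

\begin{thm}\label{thm:main}
Let $\sS$ be one of $\TO$, $\mathsf{EnTO}$, $\mathsf{Gibbs}$, $\mathsf{CPTP}$. Let $L\in\mathsf L(\sS(H_0,T))$ satisfy Assumption \textbf R, and let $t>0$. There are $C,\alpha>0$, depending only on $L$ and $t$, such that
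\[
\dist\big(\bD_t\,\Psi\,\bD_t,\ \MS(H_X+H_N,T)\big)\le CN^{-\alpha}
\]
for all $N$, all systems $X$ with any Hamiltonian $H_X$, and all $\Psi\in\sS(H_X+H_N,T)$.
\end{thm}
\begin{proof}
We may assume that $N$ is large. With $c$ from Thm.~\ref{thm:hidden}, Bertrand's postulate gives a prime $K$ between $\frac12N^{1/(2c)}$ and $N^{1/(2c)}$. Apply that theorem with $\varepsilon=1/K$, and set
\[
\mathcal E:=\Ad_W\bD_{t/2},\qquad\mathcal F:=\bD_{t/2}\Ad_W .
\]
Both maps lie in $\MS$ by Lem.~\ref{lem:basic}. Replacing each factor $\bD_t$ by $\mathcal FR_K\mathcal E$ gives
\begin{equation}\label{eq:reduction}
\big\|\bD_t\Psi\bD_t-\mathcal F\,(R_K\,\mathcal E\Psi\mathcal F\,R_K)\,\mathcal E\big\|_\diamond\le 2/K .
\end{equation}
The map in parentheses equals $\Psi'\otimes R^{\otimes K}$, where
\[
\Psi'(\rho):=\tr_{1,\dots,K}\,\mathcal E\Psi\mathcal F(\rho\otimes\tau^{\otimes K})
\]
acts on $X$ and the last $N-K$ sites. By Lem.~\ref{lem:basic}~(ii) we have $\Psi'\in\sS$. So Lem.~\ref{lem:clock} provides $\Lambda\in\MS$ within $O(K^{-1/2})$ of $\Psi'\otimes R^{\otimes K}$. Then $\mathcal F\Lambda\mathcal E\in\MS$ proves the claim with $\alpha=1/(4c)$.
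\end{proof}

\begin{corollary}\label{cor:special}
\begin{itemize}
\item[(i)] Under the assumptions of Thm.~\ref{thm:main}, every $\Phi\in\sS(H_X,T)$ satisfies $\dist(\Phi\otimes D_{2t}^{\otimes N},\MS)\le CN^{-\alpha}$.
\item[(ii)] If $\Phi$ lies in the relative interior of $\TO(H_0,T)$, then for some $\alpha>0$ one has $\dist(\Phi^{\otimes N},\mathsf{MTO}(H_N,T))=O(N^{-\alpha})$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i) take $\Psi=\Phi\otimes\id$. For (ii) take $L=R-\id$. For small $t>0$ the map $\Phi_0:=e^{2t}\Phi-(e^{2t}-1)R$ still lies in $\TO(H_0,T)$. Since $\Phi R=R\Phi=R$, we have $\Phi=D_t\Phi_0D_t$. Now take $\Psi=\Phi_0^{\otimes N}$.
\end{proof}

Part (i) says that enough weakly relaxing spectators make any thermal operation approximately Markovian. Their number does not depend on the operation or on the size of $X$. It is the relaxation, and not the added dimension, which matters:

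\begin{thm}\label{thm:converse}
Let $\Phi$ be a quantum map on $\C^{n\times n}$ with $\det\Phi\ne0$ and $\Phi\notin\mathsf{MCPTP}$. Then
\[
\inf_{d\in\mathbb N}\ \dist\big(\Phi\otimes\id_d,\ \mathsf{MCPTP}\big)>0 .
\]
\end{thm}
\noindent The proof is given in App.~B.

Consequently Thm.~\ref{thm:main} is false at $t=0$, for every $H_0$, every $T\in(0,\infty]$, and all four semigroups. To see this, pick two levels with Boltzmann ratio $\xi\in(0,1]$. Let $B\in\TO$ be complete dephasing followed by the $\beta$-swap of these levels \cite{LAP}. Its eigenvalues are $1$, $-\xi$, and $0$, with multiplicities $n-1$, $1$, and $n^2-n$. For small $s>0$, the map $\Phi=(1-s)B+s\id\in\TO$ thus has negative determinant. It is not Markovian, because products of real exponentials have positive determinant.

\begin{remark}\label{rem:db}
Luo et al.~\cite{Luo} describe Markovian thermal dynamics by generators with quantum detailed balance, which they identify with those constructed in \cite[Thm.~2]{EMDS}. Our generator $\mathcal J-\id$ drives the clock in one direction and is not of this kind. It lies in the Lie wedge by Lem.~\ref{lem:basic}~(iii). Thm.~\ref{thm:main} refers to definition \eqref{eq:MS}, and we do not claim it for the narrower class. The next section, in contrast, uses no dissipator other than $L$ itself.
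\end{remark}

\section{Thermal Resources in Many-Body Quantum Control}\label{sec:control}

Consider $N$ sites of which only the first is coupled to the bath. As in the bang-bang scenario of \cite{BWS,EMDS}, the coupling can be switched on and off. On the level of maps, the control system reads
\begin{equation}\label{eq:control}
\dot\Lambda(s)=\big(-i\operatorname{ad}_{H(s)}+\gamma(s)\,L\otimes\id\big)\Lambda(s),\qquad\Lambda(0)=\id .
\end{equation}
The controls are piecewise constant, with $H(s)$ an arbitrary Hermitian matrix and $\gamma(s)\in\{0,1\}$. Let $\mathfrak{reach}_N$ be the closure of the reachable set.

\begin{thm}\label{thm:control}
Invoke Assumption \textbf R and let $t>0$. If $\tau\ne\one/n$, then there are $C,\alpha>0$ such that for all $N$
\[
\sup_{\Psi\in\mathsf{CPTP}}\ \dist\big(\bD_t\,\Psi\,\bD_t,\ \mathfrak{reach}_N\big)\le CN^{-\alpha}.
\]
If $\tau=\one/n$, then the left-hand side is bounded away from zero.
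\end{thm}
\begin{proof}
If $\tau=\one/n$, all reachable maps are unital. Let $\Psi$ prepare $e_1^{\otimes N}$. On the maximally mixed input, the first site then shows an error of at least $\|D_t(|e_1\rangle\langle e_1|)-\one/n\|_1$. This is positive because $D_t$ is invertible and unital.

Now let $\tau\neq\one/n$, and label the levels so that $\xi:=\tau_2/\tau_1<1$. The closed semigroup $\mathfrak{reach}_N$ contains all unitary maps. Using swaps, it also contains $D_s$, and hence $R$, on each site. So it contains the maps $\mathcal E,\mathcal F$ of \eqref{eq:reduction}. It remains to approximate $\Psi'\otimes R^{\otimes K}$, where $K$ is of order $N^{1/(2c)}$ and $\Psi'=\sum_iA_i(\cdot)A_i^\dagger$ is any quantum map on the last $N-K$ sites.

\emph{Collisions.} Write $\mathcal L_V(\rho)=V\rho V^\dagger-\frac12\{V^\dagger V,\rho\}$ for an operator $V$ on sites $2,\dots,N$. Between two resets of site $1$, apply the unitary
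\[
\exp\big(-i\sqrt\delta\,(|e_2\rangle\langle e_1|\otimes V+|e_1\rangle\langle e_2|\otimes V^\dagger)\big).
\]
The result is $R\otimes\big(\id+\delta\tau_1(\mathcal L_V+\xi\mathcal L_{V^\dagger})+o(\delta)\big)$. By the product formula, $R\otimes e^{s\mathcal G}\in\mathfrak{reach}_N$ for all $s\geq0$ and every finite sum $\mathcal G=\sum_V(\mathcal L_V+\xi\mathcal L_{V^\dagger})$. Thus any jumps $V$ are available, at the price of the reverse jumps with relative rate $\xi$.

\emph{Cooling a register.} Label the product basis of sites $2,\dots,K$ by $1,\dots,Q$, where $Q=n^{K-1}$, and put $h=\lfloor Q/2\rfloor$. Reset this register and use the jumps $|j\rangle\langle j+1|$ for $j<Q$. The label then performs a birth--death chain with stationary weights proportional to $\xi^j$, as in algorithmic cooling \cite{SMW}. In the long-time limit it exceeds $h$ with probability at most $\xi^h$.

\emph{Applying $\Psi'$ once.} Next, for a time $N$, use the jumps
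\[
|Q\rangle\langle j|\otimes A_i\quad(j\le h,\text{ all }i),\qquad
\sqrt\lambda\,|j\rangle\langle j+1|\otimes\one\quad(h<j<Q).
\]
Split the generator as $\mathcal G_0+\mathcal G_1$, where $\mathcal G_1$ consists of the reverse jumps of the first family.

Under $\mathcal G_0$ the register stays classical, and its label is a Markov chain that does not depend on the input. The label jumps from $\{1,\dots,h\}$ to $Q$ at rate one and never returns. The map $\Psi'$ is applied exactly at this jump. So $\Psi'$ is applied once, except with probability at most $\xi^h+e^{-N}$.

Let $p(s)$ be the probability of label $Q$ at time $s$ under $\mathcal G_0$. As $\lambda\to\infty$ the labels above $h$ equilibrate instantly, whence $\limsup_\lambda p(s)\le\xi^{Q-h-1}\le\xi^{h-1}$ for $s>0$. Applied to the state at time $s$, including any reference system, $\mathcal G_1$ yields trace norm at most $2h\|\sum_iA_iA_i^\dagger\|\,p(s)\le2hn^Np(s)$.

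Now use Duhamel's formula, let $\lambda\to\infty$, and reset the register. This gives
\[
\dist\big(\Psi'\otimes R^{\otimes K},\mathfrak{reach}_N\big)\le2\xi^h+2e^{-N}+2Nhn^N\xi^{h-1}.
\]
Since $h$ grows faster than any power of $N$, the right-hand side is $O(e^{-N})$.
\end{proof}

For certain product maps, energy-conserving controls are enough.

\begin{corollary}\label{cor:energy}
Invoke Assumption \textbf R and let $t>0$. Let $\Phi_0$ be a thermal operation on one site whose bath consists of $K$ sites. Then, for some $\alpha>0$, the map $(D_t\Phi_0D_t)^{\otimes N}$ is reachable by \eqref{eq:control} up to an error $O(N^{-\alpha})$, using only controls with $[H(s),H_N]=0$.
\end{corollary}
\begin{proof}
Split the sites into halves $A$ and $B$, and let superscripts denote sitewise action. The target map equals
\[
(D_t^A\otimes\id)\,(\Phi_0^A\otimes D_t^B)\,(D_t^A\otimes\Phi_0^B)\,(\id\otimes D_t^B).
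\]
The outer factors are reachable, as swaps conserve energy. By Thm.~\ref{thm:hidden} on $A$, the factor $D_t^A\otimes\Phi_0^B$ is within $O(N^{-1/c})$ of $\mathcal F(R_K\otimes\Phi_0^B)\mathcal E$. To implement $R_K\otimes\Phi_0^B$, let the $K$ sites serve as the bath of one site of $B$ after another, and reset them before and after each use. The remaining factor is treated symmetrically.
\end{proof}

\subsection{Worked Example: Many $\beta$-Swaps without Memory}

Let $H_0=\frac12\operatorname{diag}(-1,1)$, $T<\infty$, and $\xi=e^{-1/T}$. A map in $\TO(H_0,T)$ is determined by its de-excitation probability $\mu\in[0,1]$ and the factor $z$ by which it multiplies the coherence. By \cite[Sec.~3.2]{EMDS}, the two semigroups are given by
\[
\TO:\ |z|^2\le(1-\mu)(1-\xi\mu),\qquad\qquad\mathsf{MTO}:\ |z|^2\le1-\mu(1+\xi).
\]
So a single Markovian qubit obeys $\mu\le1/(1+\xi)$, whereas the $\beta$-swap has $\mu=1$.

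By Cor.~\ref{cor:special}~(ii) this restriction disappears for ensembles. Whenever $0<\mu<1$ and the first inequality is strict, the distance of $\Phi^{\otimes N}$ from $\mathsf{MTO}$ tends to zero.

To approach the $\beta$-swap, an ordinary damping term suffices. Take a bath of $K$ qubits. Since $\binom Kj\le\binom K{j+1}$ for $j<K/2$, there is an energy-conserving permutation which de-excites the system whenever the bath holds fewer than $K/2$ excitations. As $\xi<1$, the resulting map $\Phi_0$ has $\mu\to1$ for $K\to\infty$. Thus $D_t\Phi_0D_t$ is arbitrarily close to the $\beta$-swap for large $K$ and small $t$. By Cor.~\ref{cor:energy}, energy-conserving Hamiltonians and one switchable damping term apply this map to all $N$ qubits, with a total error that vanishes as $N\to\infty$.

\section{Conclusions}

Local relaxation of full Kraus rank and of any fixed strength hides a subsystem whose size grows as a power of $N$. Used as an equilibrium clock, this subsystem makes every thermal operation approximately Markovian, up to that relaxation at input and output. Used as a refrigerator, it lets unitary control and one non-unital bath generate every quantum map in the same sense.

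Hence, if preparation and readout are both subject to such relaxation, no test that uses the overall map once can distinguish it from all Markovian maps with an advantage independent of $N$. Without relaxation, a gap independent of $N$ persists. These are statements about what is possible in principle: the exponent $\alpha$ from our proof is small, and we impose neither locality nor a bound on the complexity of the controls.

\section{Outlook}

Three questions remain open. First, Assumption \textbf R excludes pure dephasing, and we do not know whether dephasing alone hides a memory. Second, one may ask whether Thm.~\ref{thm:main} holds with detailed-balance generators only (Rem.~\ref{rem:db}); Cor.~\ref{cor:energy} settles this only for a class of product maps. Finally, it would be useful to know how fast $t$ may decrease with $N$ before Thm.~\ref{thm:main} gives way to Thm.~\ref{thm:converse}.

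\section*{Appendix A: Proof of Proposition~\ref{prop:bit}}

Constants in $O(\cdot)$ depend only on $D$. Errors are measured in operator norm for operators and in diamond norm for maps. We use repeatedly that a map $\tr_E(X(\cdot)X'^\dagger)$ has diamond norm at most $\|X\|\,\|X'\|$. In particular,
\begin{equation}\label{eq:CS}
\|\br{f,g}\|_\diamond\le|f|_*\,|g|_*,\qquad
|f|_*^2:=\|\br{f,f}\|_\diamond=\|(D^*)^{\otimes N}(f^\dagger f)\| .
\end{equation}
The quantity $|f|_*$ is monotone in the moduli of the entries of $f$.

\paragraph*{Step 1: One Site.}
Let $A_1,\dots,A_{n^2}$ be Kraus operators of $D$. They form a basis of $\C^{n\times n}$. With $z=\operatorname{diag}(1,-1,\dots,-1)$ define isometries $\C^n\to\C^n\otimes E$ by
\[
v=\sum_{i,j}A_jA_i\otimes|ij\rangle,\qquad v'=\sum_{i,j}A_jzA_i\otimes|ij\rangle .
\]
For $\gamma\in E$ put $v_\gamma=(\one\otimes\langle\gamma|)v$, and likewise $v'_\gamma$. Let $P$ project $E$ onto the orthogonal complement of $\{\gamma:v_\gamma=0\}$, so that $Pv=v$.

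If $(\gamma_l)$ is an orthonormal basis of the range of $P$, then $v=\sum_lv_{\gamma_l}\otimes\gamma_l$, and the $v_{\gamma_l}$ span $\C^{n\times n}$. Hence $v'=\sum_lv_{\gamma_l}\otimes\gamma_l'$ for suitable vectors $\gamma'_l$. In other words, $v'=Qv$ for an operator $Q$ on $E$. Put $\Gamma=\max\{1,\|Q\|\}$.

We claim that $\|Pv'\|<1$. Given a unit vector $\psi$, choose $\gamma$ with
\[
\sum_{i,j}\bar\gamma_{ij}\,A_j\otimes A_i=|e_1\rangle\langle e_1-e_2|\otimes|e_1+e_2\rangle\langle\psi| .
\]
Then $v_\gamma=0$, but $v'_\gamma\psi=2e_1$. So $(\one-P)v'\psi\ne0$, and the claim follows by compactness. Fix $\kappa\in[\frac12,1)$ with $\|Pv'\|\le\kappa$.

\paragraph*{Step 2: One Block.}
On $k$ sites put $Z=z^{\otimes k}$ and $V=v^{\otimes k}$. Split
\[
v'^{\otimes k}=V_\parallel+V_\perp,\qquad V_\parallel=(Pv')^{\otimes k},\qquad\|V_\parallel\|\le\kappa^k .
\]
The projection $P^{\otimes k}$ fixes $V$ and $V_\parallel$ and annihilates $V_\perp$. Let $h$ be the sum of $(\one-P^{\otimes k})Q^{\otimes k}$ and its adjoint. This is a Hermitian operator on the environment with $hV=V_\perp$ and $\|h\|\le2\Gamma^k$. Moreover,
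\[
V^\dagger h^2V=V_\perp^\dagger V_\perp=\one-V_\parallel^\dagger V_\parallel,\qquad
Y:=V^\dagger V_\parallel=V^\dagger v'^{\otimes k}=D^*(z)^{\otimes k}.
\]
So $Y$ is Hermitian with $\|Y\|\le\kappa^k$.

The isometries $V(\phi)=\cos\phi\,V+i\sin\phi\,(V_\parallel+V_\perp)$ satisfy
\[
\br{e^{i\phi Z},e^{i\phi'Z}}=\tr_E\big(V(\phi)(\cdot)V(\phi')^\dagger\big).
\]
Let $|\phi|,|\phi'|\le a\le\Gamma^{-k}$ and $r:=a^2\kappa^{2k}+a^3\Gamma^{3k}$. We claim that
\begin{align}
(e^{i\phi h}V)^\dagger V(\phi)&=e^{i\phi Y}+O(r),\label{eq:overlap}\\
\|\br{e^{i\phi Z},e^{i\phi'Z}}\|_\diamond&\le1-\tfrac12(\phi-\phi')^2+O(r).\label{eq:cross}
\end{align}
Rotating the environment as in \eqref{eq:overlap} is a device from channel estimation \cite{FI}. Up to $O(a^3\Gamma^{3k})$, the left-hand side of \eqref{eq:overlap} equals
\[
\one-\tfrac{\phi^2}2\one+i\phi Y+\phi^2V_\perp^\dagger V_\perp-\tfrac{\phi^2}2V^\dagger h^2V
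=\one+i\phi Y-\tfrac{\phi^2}2V_\parallel^\dagger V_\parallel ,
\]
which proves \eqref{eq:overlap}.

For \eqref{eq:cross}, note that the cross terms between $V_\perp$ and $V,V_\parallel$ vanish under $\tr_E$. Also,
\[
\tr_E(V_\perp\rho V_\perp^\dagger)=\tfrac12\tr_E\big(h^2V\rho V^\dagger+V\rho V^\dagger h^2\big).
\]
Hence $\br{e^{i\phi Z},e^{i\phi'Z}}=\tr_E(X(\cdot)X'^\dagger)+O(r)$, where
\[
X=\cos\phi\,V+i\sin\phi\,V_\parallel+\tfrac12\phi\phi'h^2V
\]
and $X'$ is obtained by exchanging $\phi$ and $\phi'$. Because $Y$ is Hermitian, the linear terms in $X^\dagger X$ cancel, and $X^\dagger X=(1-\phi^2+\phi\phi')\one+O(r)$. Now $\|X\|\|X'\|\le\frac12(\|X\|^2+\|X'\|^2)$ gives \eqref{eq:cross}.

\paragraph*{Step 3: Many Blocks.}
Let $\ell$ be a large even integer. Let $k$ be the least integer with $\kappa^k\le\ell^{-3}$, and $m$ the least power of two with $m\ge\ell^{16}\Gamma^{6k}$. We use $m$ blocks, so that $N=km=\ell^{O(1)}$.

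Let $(\chi_{jb})$ be an $m\times m$ Hadamard matrix, that is, its entries are $\pm1$ and its rows are orthogonal. Define the diagonal operators
\[
\theta_j=\frac{\ell}{\sqrt m}\sum_{b=1}^m\chi_{jb}Z_b,\qquad j=1,\dots,m.
\]
For $s\in\mathbb Z^m$ with $\|s\|_1\le\ell$ put
\[
u_s=e^{i\sum_js_j\theta_j}=\bigotimes_be^{i\phi_b(s)Z_b},\qquad
\phi_b(s)=\frac\ell{\sqrt m}\sum_js_j\chi_{jb}.
\]
Step 2 applies with $a=\ell^2/\sqrt m$, and our choices give $mr\le2\ell^{-2}$. By orthogonality, $\sum_b(\phi_b(s)-\phi_b(s'))^2=\ell^2\|s-s'\|_2^2$. Multiplying \eqref{eq:cross} over the blocks thus yields
\begin{equation}\label{eq:off}
\|\br{u_s,u_{s'}}\|_\diamond=O(e^{-\ell^2/2})\qquad(s\ne s').
\end{equation}

Next consider $s=s'$. The isometries $U_s=\bigotimes_bV(\phi_b(s))$ and $U_s'=\bigotimes_be^{i\phi_b(s)h}V$ dilate $\br{u_s,u_s}$ and $\br{\one,\one}$, respectively. The left-hand side of \eqref{eq:overlap} is a contraction, so telescoping over the blocks gives $U_s'^\dagger U_s=e^{iY(s)}+O(\ell^{-2})$ with $Y(s)=\sum_b\phi_b(s)Y_b$. Hence
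\begin{equation}\label{eq:dil}
(U_s-U_s')^\dagger(U_s-U_s')\le Y(s)^2+O(\ell^{-2})\one .
\end{equation}
The commuting Hermitian operators $\hat Y_j=m^{-1/2}\sum_b\chi_{jb}Y_b$ satisfy $\sum_j\hat Y_j^2=\sum_bY_b^2\le m\kappa^{2k}\one$. Since $Y(s)=\ell\sum_js_j\hat Y_j$, the Cauchy--Schwarz inequality gives $Y(s)^2\le\ell^3\sum_j|s_j|\hat Y_j^2$.

Now let $(w_s)$ be a probability distribution on $\{\|s\|_1\le\ell\}$ which is invariant under permutations of the coordinates. Then $\sum_sw_s|s_j|\le\ell/m$ for each $j$, and so
\[
\sum_sw_sY(s)^2\le\ell^4\kappa^{2k}\one\le\ell^{-2}\one .
\]
By \eqref{eq:dil}, $\sum_sw_s\|(U_s-U'_s)\psi\|=O(1/\ell)$ for every unit vector $\psi$ of the sites and a reference system. The diamond distance of two quantum maps is attained on pure states, so
\begin{equation}\label{eq:diag}
\sum_sw_s\br{u_s,u_s}=\br{\one,\one}+O(1/\ell).
\end{equation}

\paragraph*{Step 4: Polynomials.}
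Put $S=\sqrt{2/m}\sum_j\cos\theta_j$. Let $\tilde S$ be the random variable given by the same formula with independent uniform angles.

For a complex polynomial $p$ of degree at most $\ell$ we have $p(S)=\sum_sc_su_s$, where the $c_s$ are the Fourier coefficients of $p(\tilde S)$. They are permutation invariant and satisfy $\sum_s|c_s|^2=\E|p(\tilde S)|^2$. They vanish outside $\{\|s\|_1\le\ell\}$, a set of at most $(2m+1)^\ell$ points. Since $(2m+1)^\ell e^{-\ell^2/2}=O(1/\ell)$, Eqs.~\eqref{eq:off} and \eqref{eq:diag} give
\begin{equation}\label{eq:poly}
\br{p(S),p(S)}=\E|p(\tilde S)|^2\,\big(\br{\one,\one}+O(1/\ell)\big).
\end{equation}
By polarisation, if $\E|p(\tilde S)|^2=O(1)$, then also
\begin{equation}\label{eq:mean}
\br{p(S),\one}=\E[p(\tilde S)]\,\br{\one,\one}+O(1/\ell).
\end{equation}

\paragraph*{Step 5: Rounding.}
Put $\eta=\ell^{-1/16}$ and $\sgn0:=1$. We construct an odd real polynomial $p$ of degree less than $\ell/2$ with
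\begin{equation}\label{eq:sign}
\|p(\tilde S)-\sgn\tilde S\|_{L^4}=O(\eta).
\end{equation}
Let $J=\ell^{1/3}$ and $g_J(x)=\frac2\pi\int_0^J\frac{\sin(yx)}y\,dy$. Then $|g_J^{(j)}|\le J^j$ for $j\ge1$, and $|g_J(x)-\sgn x|=O(\min\{1,1/(J|x|)\})$. By the Berry--Esseen theorem, $|\tilde S|\le\ell^{-1/4}$ has probability $O(\ell^{-1/4})$. Hence $\E|g_J(\tilde S)-\sgn\tilde S|^4=O(\ell^{-1/4})$.

Let $p$ be the Taylor polynomial of $g_J$ of order $j-1$, where $j=\ell/2$. Then $|g_J(x)-p(x)|\le(J|x|)^j/j!$. Hoeffding's inequality gives $\|\tilde S\|_{L^{4j}}=O(\sqrt j)$. Therefore $\|g_J(\tilde S)-p(\tilde S)\|_{L^4}\le(O(J/\sqrt\ell))^{j}=O(\eta)$, which proves \eqref{eq:sign}.

From \eqref{eq:sign}, H\"older's inequality, and the symmetry of $\tilde S$ we obtain
\[
\E\,p(\tilde S)=0,\qquad\E\,p(\tilde S)^2=1+O(\eta),\qquad\E(1-p(\tilde S)^2)^2=O(\eta^2).
\]
Finally set $f=p(S)$ and $F=\sgn f$. Entry by entry, $|F-f|=|1-|f||\le|1-f^2|$. Applying \eqref{eq:poly} to $1-p^2$ therefore gives $|F-f|_*=O(\eta)$. Since $|F|_*=1$, Eqs.~\eqref{eq:CS}, \eqref{eq:poly}, and \eqref{eq:mean} yield
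\[
\br{F,F}=\br{f,f}+O(\eta)=\br{\one,\one}+O(\eta),\qquad
\br{F,\one}=\br{f,\one}+O(\eta)=O(\eta).
\]
The map $\br{\one,F}$ has the same norm as $\br{F,\one}$, as one sees by taking adjoints. Choosing $\ell$ of order $\delta^{-16}$ completes the proof.\hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{thm:converse}}

We use two results of Wolf and Cirac \cite[Thm.~2 and Sec.~V]{WC}. First, a quantum map has $|\det|\le1$, with equality only for unitary maps. Second, a quantum map lies in $\mathsf{MCPTP}$ if for every $\varepsilon>0$ it is a product of quantum maps within $\varepsilon$ of the identity.

Suppose the infimum is zero. Then there is a sequence of dimensions $d$ and of finite products $\Lambda$ of \textsc{gksl}-exponentials with $\|\Lambda-\Phi\otimes\id_d\|_\diamond\to0$. We write $\approx$ if two states, or the normalised Choi states of two maps, differ by $o(1)$ in trace norm along this sequence. All such errors will be uniform in the parameter $s$ below.

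Each $\Lambda$ is the endpoint of a continuous path $(\Lambda_s)_{s\in[0,1]}$ with $\Lambda_0=\id$. Whenever $s\le s'$, we have $\Lambda_{s'}=\Xi\Lambda_s$ for some quantum map $\Xi$.

\paragraph*{Reduction to $n$ Levels.}
We claim that there are quantum maps $\Phi_s$ on $\C^{n\times n}$ and unitaries $W_s$ with
\begin{equation}\label{eq:model}
\Lambda_s\approx\Ad_{W_s}(\Phi_s\otimes\id_d),\qquad\Phi_0=\id,\quad\Phi_1=\Phi .
\end{equation}
This is clear at the endpoints. For other $s$, entangle $\C^n$ and $\C^d$ maximally with references $A$ and $A'$, and apply a Stinespring isometry of $\Lambda_s$ with environment $E$. The resulting state $\omega$ of $AA'E$ is purified by the output, so it has rank at most $nd$.

The rest of the evolution does not act on $AA'E$. It leaves $A'$ and the output $\C^d$ in a nearly pure, maximally entangled state. A nearly pure marginal is nearly uncorrelated with everything else, whence $\omega\approx\omega_{AE}\otimes\one/d$.

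So the $nd$ largest eigenvalues of $\omega_{AE}\otimes\one/d$ sum to $1-o(1)$. The same is then true of the $n$ largest eigenvalues of $\omega_{AE}$. Truncate $\omega_{AE}$ to these eigenvalues and conjugate by a suitable operator $\one+o(1)$ on $A$. This gives a state $\omega'\approx\omega_{AE}$ of rank at most $n$ whose marginal on $A$ is exactly $\one/n$.

A purification of $\omega'$ by $\C^n$ defines a Stinespring isometry of a quantum map $\Phi_s$. Both $\omega$ and $\omega'\otimes\one/d$ are now purified by $\C^n\otimes\C^d$. Uhlmann's theorem provides $W_s$ and proves \eqref{eq:model}.

\paragraph*{Division into Small Steps.}
Suppose $\Lambda_{s'}\approx\Xi\Lambda_s$ for a quantum map $\Xi$. Inserting \eqref{eq:model} and tracing out $A'$ and $\C^d$ shows that
\begin{equation}\label{eq:step}
\Phi_{s'}\approx\Theta\,\Phi_s\quad\text{for a quantum map $\Theta$ on }\C^{n\times n}.
\end{equation}
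As $n$ is fixed, it follows that $|\det\Phi_{s'}|\le|\det\Phi_s|+o(1)$.

Choose a grid in $[0,1]$ so fine that $\Lambda_s\approx\Lambda_{s'}$ for neighbouring points. For such points the last inequality holds in both directions. Along the grid, $|\det\Phi_s|$ therefore moves from $1$ to $\Delta:=|\det\Phi|$ in steps of size $o(1)$. Note that $0<\Delta<1$, since $\Phi$ is invertible and not unitary.

Fix $J\in\mathbb N$. Put $s_0=0$ and $s_J=1$, and for $0<j<J$ let $s_j$ be the first grid point with $|\det\Phi_{s_j}|\le\Delta^{j/J}$. Then $|\det\Phi_{s_j}|\to\Delta^{j/J}$. Apply \eqref{eq:step} to $s_{j-1}\le s_j$ and pass to a convergent subsequence. In the limit,
\[
\Phi=\Theta_J\cdots\Theta_1\qquad\text{with quantum maps satisfying }|\det\Theta_j|=\Delta^{1/J}.
\]
For large $J$, compactness forces all $\Theta_j$ to be arbitrarily close to unitary maps. Unitary maps are themselves products of maps close to the identity, and hence so is $\Phi$. Thus $\Phi\in\mathsf{MCPTP}$, a contradiction.\hfill$\square$

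\end{document}
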